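# Long-term Dose-Response Estimation from a Small Experiment: Sharp Generalization Bound via Calibrated Optimal Transport Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-term heterogeneous dose-response curve (HDRC) can be identified by reweighting $n_o$ confounded observational units to match $n_e\ll n_o$ short-term experimental units. The generalization bound of Yang et al. for this approach takes exact weights as given, so it does not say how large the experiment must be. We prove a finite-sample bound for learned weights. In it, the complexities of the hypothesis class and of the weight class are both charged to the observational sample, and the experiment pays only for an effective dimension. The covariate distribution is arbitrary, and the regression of the long-term outcome on the short-term outcomes is not modeled. For a $\gamma$-smooth curve in $d$ variables, $p$ short-term outcomes and $\alpha$-smooth weights with $\alpha\ge\gamma$, the squared error is at most of order

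$$n_o^{-2\gamma/(2\gamma+d)}+n_e^{-2\alpha/(2\alpha+d)}+n_o^{-2\alpha/(d+p)}.$$

This rate is minimax, up to a logarithmic factor in the last term only. It determines exactly when a polynomially smaller experiment is as good as known weights. We also show that all estimators linear in the long-term outcomes can be polynomially slower.

## 1 Introduction

Experiments usually end before the outcomes of interest are realized. Historical records contain those outcomes, but their treatments were not randomized. Athey, Chetty and Imbens [2] showed that the two sources together identify long-term effects when short-term outcomes carry all the hidden confounding.

Yang et al. [1] extended this idea to individual-level curves for a continuous treatment. They align the observational data with the experiment by optimal transport (OT) weights and then fit a weighted regression. Their main theorem [1, Theorem 4] bounds the counterfactual error by the weighted factual error plus an integral probability metric (IPM).

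That theorem concerns population quantities under weights that have already removed the hidden confounding. In an application, the weights come from the small experiment. Suppose a platform wants the effect of a discount on each customer's yearly spending, and has millions of records but only a two-week trial on a few thousand customers. If the errors in the weights reduce the accuracy to that of the trial, most of the records are wasted.

Avoiding this loss raises two challenges. First, the weight depends on covariates, treatment and all short-term outcomes, and the experiment is too small to estimate it accurately. Second, one could impute long-term outcomes for the experimental units and regress on them, but then the experiment pays for the whole complexity of the curve.

For the first challenge, we do not estimate the weight function. We train a *critic* on the observational data whose errors are nearly uncorrelated with every candidate weight. For the second, we make the critic a clipped linear function of the loss with a small norm, so that few experimental units determine all its averages at once. The OT weights are then constrained to reproduce these averages.

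The paper makes three contributions. *First*, we prove a fast-rate generalization bound that holds for all weight vectors simultaneously, and we construct weights that make it small (Theorem 2). *Second*, we derive the minimax rate over Hölder classes and the smallest experiment that attains the known-weight rate (Theorem 3 and Corollary 1). *Finally*, we separate this rate from that of every estimator linear in the long-term outcomes (Theorem 4).

## 2 Related Work

**Long-term Causal Inference.** Efficiency theory for average effects is developed in [3], and kernel estimators of average long-term dose responses in [4]. For heterogeneous effects of a binary treatment, [5] gives a multiply robust learner under equi-confounding, and [6] gives orthogonal learners under surrogacy. Their bounds consist of a second-stage regression error and products of nuisance errors. When the experiment records the final outcome, it can be small if the difference between the causal and confounded regressions is simple [7, 8]. In our setting, that outcome is missing and the difference may be as rough as the curve. We know of no earlier minimax rate for the long-term HDRC.

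**Dose-Response Curve Estimation.** The bound in [1] descends from the IPM bounds of [9, 10]. Relaxing an IPM by allowing a bounded density ratio is an idea from [11], which we use without claiming novelty. One-sample minimax rates for heterogeneous effects are given in [12, 13]. Our lower bounds borrow flat-topped bumps from [12] and moment matching from [14, 15].

**Optimal Transport and Learned Weights.** OT weights for causal inference appear in [16]. Free unit-level weights chosen by an adversarial criterion are used for scalar parameters in [17]. In the related target-shift problem, [18] attains the known-weight regression rate when the sample used for the weights is polynomially *larger* than the regression sample.

Our critic builds on universal adaptability [19]: a predictor whose residuals are uncorrelated with all candidate density ratios has the correct mean in the target population. We train it in the style of defensive forecasting and online multivalid learning [20, 21, 22], with Catoni's factor $1+x+x^2/2$ [23]. The new ingredient is a single norm-controlled critic for all hypotheses, which removes their complexity from the experimental error.

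## 3 Preliminary

### 3.1 Optimal Transport Weighting

A *weight vector* $\omega$ is a probability vector on the $n_o$ observational units. Given costs $\mathsf c_{ij}$ and $\lambda_e\ge0$, the weights of [1] minimize, in mini-batches, the objective

$$\mathrm{OT}(\omega)=\min\Big\{\sum_{i,j}\Gamma_{ij}\mathsf c_{ij}:\ \Gamma\ge0,\ \Gamma\mathbf 1=\omega,\ \Gamma^\top\mathbf 1=\mathbf 1/n_e\Big\}+\lambda_e\sum_i\omega_i(\log\omega_i-1).$$

We keep this objective and add linear constraints.

### 3.2 Long-term HDRC Estimation

Let $X$ denote covariates, $U$ hidden confounders, $A$ a scalar treatment, and $G\in\{o,e\}$ the data source. The potential short- and long-term outcomes are $S(a)$ and $Y(a)$. All spaces are standard Borel. Put $Z=(X,A)$, $V=(Z,S)$ and $O=(V,Y)$.

We observe i.i.d. units $O_1,\dots,O_{n_o}\sim P$ and, independently, i.i.d. units $V^e_1,\dots,V^e_{n_e}\sim P_e$ with empirical law $\hat P_e$. Throughout, $n_e\ge3$ and $n_e\log n_e\le n_o$. The symbol $P[\cdot]$ integrates over a fresh unit with the data held fixed. The norms of $L^2(P)$ and $L^2(P_e)$ are $\|\cdot\|$ and $\|\cdot\|_e$. The target is $\mu(x,a)=\mathbb E[Y(a)\mid X=x]$.

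**Assumption 1 (Identification, as in [1]).**

- **A1.** $S=S(A)$ and $Y=Y(A)$.
- **A2.** Given $X$, the treatment has positive density on its range. Given $(X,A)$, both sources have positive probability.
- **A3.** $A\perp\{Y(a),S(a)\}\mid X,U,G=o$.
- **A4.** $A\perp\{Y(a),S(a)\}\mid X,G=e$.
- **A5.** $G\perp\{Y(a),S(a)\}\mid X$.
- **A6.** $A\perp Y(a)\mid X,S(a),G=o$.

**Assumption 2 (Boundedness).** $|Y(a)|\le1$. For some $\kappa\ge2$, the ratio $w=dP_e/dP_V$ exists and satisfies $w\le\kappa$ and $\mathbb E_P[w\mid Z]\ge1/\kappa$.

The weight $w$ aligns the two sources exactly, so the identification theorem [1, Theorem 1] gives

$$\mu(Z)=\mathbb E_P[wY\mid Z]\,/\,\mathbb E_P[w\mid Z].\tag{1}$$

The weighted factual error $\mathcal L(f)=P[w(Y-f(Z))^2]$ therefore satisfies

$$\mathcal L(f)-\mathcal L(\mu)=\|f-\mu\|_e^2.\tag{2}$$

Counterfactual error is measured under $Q=P_X\otimes P_A$. For the squared loss, its excess over the noise level is $\mathcal E(f)=\int(f-\mu)^2dQ$.

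Let $\mathcal F$ be a finite class of functions of $Z$ with values in $[-1,1]$. An infinite class, such as a representation network composed with prediction heads, is replaced by a sup-norm net. Let $\mathcal M$ be any class containing $(f-\mu)^2$ for all $f\in\mathcal F$. For $\tau\ge1$, define

$$\mathrm{IPM}^\tau=\inf_{\nu\le\tau P_{e,Z}}\ \sup_{m\in\mathcal M}\Big|\int m\,dQ-\int m\,d\nu\Big|,$$

where $\nu$ ranges over probability measures. Applied to excess squared errors, the argument of [1, Theorem 4] gives

$$\mathcal E(f)\le\mathcal L(f)-\mathcal L(\mu)+\mathrm{IPM}^1.\tag{3}$$

The factual error in (3) involves the unknown $w$. Our aim is to replace it by

$$\hat{\mathcal L}_\omega(f)=\sum_i\omega_i(Y_i-f(Z_i))^2$$

with learned $\omega$, at the smallest possible cost.

## 4 Proposed Method

Section 4.1 constructs the weights, and Section 4.2 gives their generalization bound.

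### 4.1 Calibrated Optimal Transport Weights via Data Combination

#### 4.1.1 Experimental Dimension of a Weight Class

Fix a class $\mathcal W$ of candidate weights, meaning measurable functions of $V$ bounded by $\kappa$ in absolute value. It need not contain $w$. By (1), a candidate $u$ affects the curve only through the vector $\mathbb E_P[u\,(1,Y)\mid Z]\in\mathbb R^2$.

**Definition 1.** Let $(e_l)$ be an orthonormal basis of the closed span of $\mathcal W$ in $L^2(P)$. The *experimental dimension* of $\mathcal W$ is

$$k(\mathcal W)=\sum_lP\,\big|\mathbb E_P[e_l(V)(1,Y)\mid Z]\big|^2.$$

This is a squared Hilbert–Schmidt norm. It does not depend on the basis and cannot increase on passing to a subspace.

**Proposition 1.** *Suppose that $P(ds\mid Z)\le\kappa\,\lambda(ds)$ for some probability measure $\lambda$. Let $\Psi$ be an $m$-dimensional space of bounded measurable functions of $z$. If $u(\cdot,s)\in\Psi$ for all $u\in\mathcal W$ and all $s$, then $k(\mathcal W)\le2\kappa m$.*

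Appendix A.1 contains the proof. The bound places no restriction on how the weights depend on the short-term outcomes.

#### 4.1.2 Learning the Calibrated Weights

Choose $k\in[1,\infty]$ with $k\ge k(\mathcal W)$, and an integer $J\ge0$. For $0\le j\le J$, let $\mathcal W_j\subset\mathcal W$ be a smallest sup-norm $\kappa2^{-j}$-net, and assume that its size $N_j$ is finite. Set

$$H=1+\log|\mathcal F|,\qquad \rho^2=\frac H{n_o}+\frac{\min(k,H)}{n_e},\qquad \mathcal D=2^{-J}+\sum_{j=0}^J2^{-j}\sqrt{\frac{\log N_j}{n_o}}.$$

The remainder in our bounds is

$$\mathcal R=\frac H{n_o}+\frac{\min(k,H)}{n_e}+\mathcal D^2+\inf_{u\in\mathcal W}\|u-w\|^2.\tag{4}$$

Let $n=\lfloor n_o/2\rfloor$. The points $Z'_l=Z_{n+l}$, $1\le l\le n$, form a *reference sample* with empirical law $P_n$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of scalar- or $\mathbb R^2$-valued arrays on this sample, averaged over $l$.

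For a pair $q=(f,f')\in\mathcal F^2$, define

$$\ell_q(O)=(Y-f(Z))^2-(Y-f'(Z))^2=(1,Y)\cdot b_q(Z),\qquad b_q=(f^2-f'^2,\ 2f'-2f).$$

Put $\sigma_q=8(\rho+\|f-f'\|_n)$, $\bar\ell_q=\ell_q/\sigma_q$ and $\bar b_q=b_q/\sigma_q$. Then

$$|\ell_q|\le4|f-f'|,\qquad|\bar\ell_q|\le1/\rho,\qquad\|\bar b_q\|_n\le1.\tag{5}$$

A *forecast* $\xi\in\mathbb A$ specifies a prediction $g_q(\xi)$ of every $\bar\ell_q$.

- If $k\le H$, then $\mathbb A=\{\xi\in(\mathbb R^2)^n:\|\xi\|_n^2\le k/\rho^2\}$, and $g_q(\xi)$ is $\langle\xi,\bar b_q\rangle_n$ clipped to $[-1/\rho,1/\rho]$.
- If $k>H$, then $\mathbb A=[-1/\rho,1/\rho]^{\mathcal F^2}$ and $g_q(\xi)=\xi_q$.

Forecasts are scored by finitely many tests. Test $i$ has a rate $r_i$ and a payoff $F_i(O,\xi)$.

**The First Challenge.** If a function $g(V)$ satisfies $P[w(\bar\ell_q-g)]=0$, then $P[w\bar\ell_q]=P_eg$, which the experiment can estimate. Since $w$ is unknown, we test this condition over all of $\mathcal W$, one resolution at a time. With $\mathcal W_{-1}=\{0\}$, let

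$$\mathcal U_j=\Big\{\pm\frac{u-u'}{3\kappa2^{-j}}:\ u\in\mathcal W_j,\ u'\in\mathcal W_{j-1},\ \|u-u'\|_\infty\le3\kappa2^{-j}\Big\},\qquad\eta_j=\rho+\sqrt{\frac{j+\log N_j}{n_o}}.$$

For every $0\le j\le J$, $u\in\mathcal U_j$ and $q$, there is a *bias test* with rate $\eta_j$ and payoff

$$1+\eta_j\,u(V)\big(\bar\ell_q(O)-g_q(\xi)\big)+\eta_j^2\big(\bar\ell_q(O)^2+g_q(\xi)^2\big).$$

**The Second Challenge.** The experiment must estimate the means of all $|\mathcal F|^2$ predictions at once. To keep this cheap, we add tests of rate $\rho$. For each $q$, there is a *variance test* with payoff $1+\rho^2g_q(\xi)^2$. If $k\le H$, there is also one *norm test* with payoff $1+\rho^2\|\xi\|_n^2/k$.

Test $i$ starts with capital $K_{0,i}=\exp(-3n_or_i^2)$. Let $C_0$ be the absolute constant of Lemma 1 in Appendix A.2. For $t=1,\dots,n$, set

$$\xi_t(v)\in\arg\min_{\xi\in\mathbb A}\sum_iK_{t-1,i}\frac{F_i((v,y),\xi)}{1+C_0r_i^2},\qquad K_{t,i}=K_{t-1,i}\frac{F_i(O_t,\xi_t(V_t))}{1+C_0r_i^2}.\tag{6}$$

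No term of any payoff contains both $y$ and $\xi$, so one minimizer serves every $y$. The objective is continuous on a compact Euclidean set, so the minimizer can be chosen measurably. We choose all later minimizers measurably too. The critic is

$$\hat g_q(v)=\frac1n\sum_{t=1}^ng_q(\xi_t(v)).$$

**Theorem 1.** *Let $\delta_*=\max_q|\hat P_e\hat g_q-P[w\bar\ell_q]|$. Under Assumption 2, $\mathbb E\min(1,\delta_*^2)\le C\mathcal R$, where $C$ depends only on $\kappa$.*

We prove this in Appendix A.2. The experimental averages of the critic thus recover every comparison between hypotheses that the true weights would make.

**Conclusion.** Define the imbalance of a weight vector, which is computable from the data, by

$$I(\omega)=\max_q\Big|\sum_i\omega_i\bar\ell_q(O_i)-\hat P_e\hat g_q\Big|.$$

The *calibrated OT weights* are

$$\hat\omega\in\arg\min\big\{\mathrm{OT}(\omega):\ I(\omega)\le\min_{\omega'}I(\omega')+\rho\big\}.\tag{7}$$

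### 4.2 Generalization Bound with Learned Weights

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are a constant $C$ depending only on $\kappa$ and a random variable $\Delta\ge0$ with $\mathbb E\Delta\le C\mathcal R$ such that the following holds. Simultaneously for all weight vectors $\omega$, all $f\in\mathcal F$ and all $\tau\ge1$,*

$$\mathcal E(f)\le\tau\Big\{2\big(\hat{\mathcal L}_\omega(f)-\min_{\mathcal F}\hat{\mathcal L}_\omega\big)+3\min_{f'\in\mathcal F}\|f'-\mu\|_e^2+C\min(1,I(\omega)^2)+\Delta\Big\}+\mathrm{IPM}^\tau.\tag{8}$$

*Moreover, $\mathbb E\min(1,I(\hat\omega)^2)\le C\mathcal R$, and a minimizer $\hat f$ of $\hat{\mathcal L}_{\hat\omega}$ over $\mathcal F$ satisfies*

$$\mathbb E\,\mathcal E(\hat f)\le\tau\Big\{3\min_{f\in\mathcal F}\|f-\mu\|_e^2+C\mathcal R\Big\}+\mathrm{IPM}^\tau.\tag{9}$$

The proof is deferred to Appendix A.3. Unlike (3), inequality (8) uses the empirical error and accounts for imperfect alignment. It applies to any weights, including those of [1]. The term $\mathrm{IPM}^\tau$ never exceeds $\mathrm{IPM}^1$, and it vanishes when $Q\le\tau P_{e,Z}$.

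For an example, suppose that $\mathcal W$ is finite, $w\in\mathcal W$, $\mu\in\mathcal F$ and $Q\le\kappa P_{e,Z}$. Under the conditions of Proposition 1, take $k=2\kappa m$ and $2^J\ge\sqrt{n_o}$. Then

$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\frac{\log|\mathcal F|+\log|\mathcal W|}{n_o}+\frac m{n_e}\Big).$$

The observational data do not reveal which candidate is the true weight, yet they pay for the size of $\mathcal W$.

## 5 Model Architecture

The estimator has three modules.

**Critic Module.** This module runs (6) in one pass and uses only observational units.

**OT Weight Module.** This module evaluates the critic on the experiment and solves the convex program (7). The guarantee comes from the constraints. The transport cost selects among the feasible weights, so any cost and any $\lambda_e$ are allowed.

**Long-Term Estimation Module.** This module minimizes the weighted squared loss $\hat{\mathcal L}_{\hat\omega}$ over $\mathcal F$.

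The first two modules enumerate nets of $\mathcal F$ and $\mathcal W$. Our claims are statistical, and we do not claim a polynomial running time.

## 6 Optimality Analysis

We assess the bound through three research questions.

**RQ1:** Can any estimator converge faster?

**RQ2:** How small can the experiment be without loss in the rate?

**RQ3:** Would a linear smoother with ordinary OT weights do as well?

### 6.1 Smoothness Model

Let $Z\in[0,1]^d$ and $S\in[0,1]^p$, with $d,p\ge1$ and $D=d+p$. The Hölder ball $C^\beta(L)$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

Fix $\alpha,\gamma>0$ and $L\ge2$. The model $\mathcal P$ contains all distributions that satisfy Assumptions 1 and 2 and the following conditions:

- $Q\le\kappa P_{e,Z}$;
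- $P(ds\mid Z)\le\kappa\lambda(ds)$ for some unknown probability measure $\lambda$;
- $\mu\in C^\gamma(L)$ and $w\in C^\alpha(L)$, up to null sets.

The law of $Z$ and the regression $\mathbb E_P[Y\mid V]$ need not be smooth. Constants in this section depend only on $(\alpha,\gamma,d,p,L,\kappa)$.

### 6.2 Result and Analysis

**Minimax Rate (RQ1).** Put $\bar\alpha=\max(\alpha,\gamma)$ and

$$T_1=n_o^{-2\gamma/(2\gamma+d)},\qquad T_2=n_e^{-2\bar\alpha/(2\bar\alpha+d)},\qquad T_3=n_o^{-2\alpha/D}.$$

**Theorem 3.** *For all $\alpha,\gamma>0$,*

$$c\Big(T_1+T_2+\frac{T_3}{(\log n_o)^7}\Big)\le\inf_{\hat\mu}\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat\mu)\le C\,(T_1+T_2+T_3).$$

*The estimator of Theorem 2 attains the upper bound. The lower bound $c(T_1+T_2)$ remains valid if the experiment also records $Y$.*

Appendix A.4 gives the proof. The term $T_1$ is the rate for known weights. The experimental term $T_2$ has dimension $d$, although $w$ is a function of $d+p$ variables. Whenever $T_3\lesssim T_1+T_2$, the rate is exact up to constants, and long-term follow-up of the experiment would not improve it.

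**Size of the Experiment (RQ2).** Comparing the three terms gives a characterization that the logarithmic gap does not affect.

**Corollary 1.** *As $n_o\to\infty$, the minimax error is $O(T_1)$ if and only if*

$$\frac\alpha{d+p}\ge\frac\gamma{2\gamma+d}\qquad\text{and}\qquad n_e\gtrsim n_o^{(2+d/\bar\alpha)/(2+d/\gamma)}.$$

For $\alpha>\gamma$, the required experiment is polynomially smaller than the observational sample.

**Comparison with Linear Estimators (RQ3).** Call an estimator *outcome-linear* if $\hat\mu(z)=\sum_i\Lambda_i(z)Y_i$, where the $\Lambda_i$ may depend arbitrarily on the values of $V$ in both samples. This covers kernel, series and ridge regression under any weights computed from $(X,A,S)$. It also covers imputation and doubly robust estimators built from such smoothers, provided that tuning does not use $Y$. It does not cover neural regression.

**Theorem 4.** *If $\alpha\ge\gamma$, every outcome-linear estimator satisfies*

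$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat\mu)\ge c\,(n_on_e)^{-2/(2+d/\gamma+D/\alpha)}.$$

See Appendix A.5 for the proof. The table shows the resulting gaps for $d=4$, $p=8$, $\gamma=1$, $\alpha=2$ and $n_e\asymp n_o^{2/3}$.

| Estimator | Worst-case squared error |
|---|---|
| Any estimator using only the experiment, with $Y$ recorded | $\gtrsim n_o^{-2/9}$ |
| Any outcome-linear estimator | $\gtrsim n_o^{-5/18}$ |
| Calibrated OT weights | $\asymp n_o^{-1/3}$ (minimax) |

## 7 Conclusion

We have turned the population bound of [1] into a finite-sample bound for learned weights. The observational sample pays for the complexity of the curve and of the weights, and the experiment pays for the experimental dimension. The resulting rate is minimax over Hölder classes, apart from a logarithmic gap when $T_3$ dominates. Our analysis needs the squared loss and bounded outcomes and weights, whereas the population inequality of [1] allows general losses. Removing these restrictions, choosing $k$ from the data and finding an efficient implementation remain open.

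## A Proof Details

### A.1 Proof of Proposition 1

Let $h$ be either $1$ or $\mathbb E_P[Y\mid V]$. It suffices to show that $\sum_l\|\mathbb E_P[e_lh\mid Z]\|^2\le\kappa m$ for every finite orthonormal family $(e_l)$ in the span of $\mathcal W$.

Write $P(ds\mid z)=\beta(z,s)\lambda(ds)$ with $\beta\le\kappa$, and put $P_s(dz)=\beta(z,s)P_Z(dz)$. Let $(\phi_i)$ be an orthonormal basis of $L^2(P_Z)$. Let $\tilde\phi_i(\cdot,s)$ be the projection of $h(\cdot,s)\phi_i$ onto $\Psi$ in $L^2(P_s)$. The pseudoinverse formula for projections makes $\tilde\phi_i$ jointly measurable.

Since $e_l(\cdot,s)\in\Psi$, we have $P[e_lh\phi_i]=P[e_l\tilde\phi_i]$. Parseval's identity and Bessel's inequality give

$$\sum_l\|\mathbb E_P[e_lh\mid Z]\|^2=\sum_{i,l}(P[e_l\tilde\phi_i])^2\le\int\sum_i\|\tilde\phi_i(\cdot,s)\|^2_{L^2(P_s)}\,\lambda(ds).$$

For fixed $s$, let $(\psi_r)$ be an $L^2(P_s)$-orthonormal basis of $\Psi$. It has at most $m$ elements, and the integrand equals

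$$\sum_{r,i}\Big(\int\phi_ih\psi_r\beta\,dP_Z\Big)^2=\sum_r\int h^2\psi_r^2\beta^2\,dP_Z\le\kappa m.\qquad\square$$

### A.2 Proof of Theorem 1

The claim is trivial if $\rho>1$, so assume $\rho\le1$. We repeatedly use

$$n\ge n_o/3,\qquad1/n_e\le\rho^2,\qquad n_o\rho^2\ge H+\log n_e.\tag{A.1}$$

Level $j$ has at most $2N_j^2|\mathcal F|^2$ bias tests, and $n_o\eta_j^2\ge H+j+\log N_j$. Hence

$$\sum_iK_{0,i}\le2e^{-3}\sum_{j\ge0}e^{-3j}+2e^{-3}<1.\tag{A.2}$$

We use Bernstein's inequality in the following form. Take $N$ i.i.d. centered variables bounded by $b$, with variance at most $v$. Their mean exceeds $\sqrt{2vy/N}+by/N$ in absolute value with probability at most $2e^{-y}$.

For $q=(f,f')$, put $s_q=\rho+\|f-f'\|$. Constants in the two lemmas are absolute. The first lemma shows that a forecaster who knew $P$ could pass all the tests.

**Lemma 1.** *There is an event $\Omega_0$, determined by the reference sample and of probability at least $1-C/n_e$, on which the following hold.*

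*(a) For all $q$, $s_q/C\le\sigma_q\le Cs_q$, and hence $P\bar\ell_q^2\le C$.*

*(b) Some measurable $\mathbb A$-valued map $\xi^*$ satisfies $P[F_i(O,\xi^*(V))]\le1+C_0r_i^2$ for every test $i$.*

*Proof.* Apply Bernstein's inequality to $(f-f')^2\in[0,4]$ with $y=3n_o\rho^2$. By (A.1), with probability at least $1-2/n_e$, all pairs satisfy

$$\big|\|f-f'\|_n^2-\|f-f'\|^2\big|\le\tfrac12\|f-f'\|^2+C\rho^2.$$

Together with (5), this gives (a).

If $k>H$, take $\xi^*_q(v)=\mathbb E_P[\bar\ell_q\mid V=v]$. It lies in $\mathbb A$ by (5), has zero bias, and has second moment at most $C$. This proves (b) in that case. From now on let $k\le H$, so that $k/n_e\le\rho^2\le1$.

*Step 1: a linear forecaster.* Let $e(v)$ be a column vector listing an $L^2(P)$-orthonormal basis of the span of $\bigcup_j\mathcal U_j$. Define the two-column matrix

$$T(z)=\mathbb E_P[e(V)(1,Y)\mid Z=z].$$

Definition 1 gives $P\|T\|_F^2\le k$. For $u=\theta^\top e$, Jensen's inequality gives $|T^\top\theta|^2\le2\,\mathbb E_P[u^2\mid Z]$, so $\|P[TT^\top]\|_{\rm op}\le2$.

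Put $\tilde T=T\,\mathbf 1\{\|T\|_F^2\le n_e\}$ and $\hat\Sigma=P_n[\tilde T\tilde T^\top]$. Define

$$\xi^\circ(v)_l=\tilde T(Z'_l)^\top e(v),\qquad g^\circ_q(v)=\langle\xi^\circ(v),\bar b_q\rangle_n=e(v)^\top P_n[\tilde T\bar b_q].$$

*Step 2: second moments.* For independent positive semidefinite matrices $M_l$ of operator norm at most one, [24, Lemmas 3.4 and 5.8] imply

$$\mathbb E\operatorname{tr}\exp\Big(\sum_lM_l\Big)\le\operatorname{tr}\exp\Big(2\sum_l\mathbb EM_l\Big).$$

Take $M_l=\tilde T(Z'_l)\tilde T(Z'_l)^\top/n_e$, and put $x=n/n_e\ge\frac13\log n_e$. Subtract the dimension from both sides and use $e^y-1\le ye^y$. This yields

$$\mathbb E\big[e^{x\|\hat\Sigma\|_{\rm op}}-1\big]\le2kxe^{4x},\qquad\text{so}\qquad\mathbb Ee^{x\|\hat\Sigma\|_{\rm op}}\le2ke^{5x}.$$

Thus $\|\hat\Sigma\|_{\rm op}>11$ has probability at most $2ke^{-6x}\le2/n_e$. The scalar case gives $\mathbb Ee^{x\operatorname{tr}\hat\Sigma}\le e^{2kx}$, so $\operatorname{tr}\hat\Sigma>5k$ has probability at most $1/n_e$. Outside these events, orthonormality and Cauchy–Schwarz give

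$$P\|\xi^\circ\|_n^2=\operatorname{tr}\hat\Sigma\le5k,\qquad P(g^\circ_q)^2=\big|P_n[\tilde T\bar b_q]\big|^2\le\|\hat\Sigma\|_{\rm op}\|\bar b_q\|_n^2\le11.\tag{A.3}$$

*Step 3: bias.* Fix a bias test $(j,u,q)$ and define the nonrandom function

$$\zeta(z)=\mathbb E_P[u\ell_q\mid Z=z]\,\mathbf 1\{\|T(z)\|_F^2\le n_e\}.$$

Writing $u=\theta^\top e$ shows that $P[ug_q^\circ]=P_n\zeta/\sigma_q$. Since $|u|\le1$, we have $|\zeta|\le4|f-f'|$. Markov's inequality gives $|P\zeta-P[u\ell_q]|\le8k/n_e\le\rho\sigma_q$.

For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, $\log(1+x+x^2/2)-x+x^2/2$ vanishes at zero and its derivative has the sign of $x$. Apply this to $x=\beta\zeta(Z'_l)$ for a fixed $\beta>0$, multiply over $l$ and use Markov's inequality. With probability at least $1-e^{-y}$,

$$(P_n-P)\zeta\le\frac\beta2\,(P_n\zeta^2+P\zeta^2)+\frac y{n\beta}.$$

Choose $\beta=\eta_j/s_q$ and $y=4n_o\eta_j^2$. When (a) holds, the right side is at most $C\eta_j\sigma_q$. By (A.1) and (A.2), the failure probabilities sum to at most $e^{-n_o\rho^2}\le1/n_e$. Since $\mathcal U_j=-\mathcal U_j$, every bias test satisfies

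$$|P[u(\bar\ell_q-g_q^\circ)]|\le C\eta_j.\tag{A.4}$$

*Step 4: truncation.* Set $\xi^*=\xi^\circ\mathbf 1\{\xi^\circ\in\mathbb A\}$. By (A.3), $P(\xi^\circ\notin\mathbb A)\le5\rho^2$. We have $|g_q(\xi^*)|\le|g_q^\circ|$ and

$$P|g_q(\xi^*)-g_q^\circ|\le\rho\,P(g_q^\circ)^2+P\big[|g_q^\circ|\mathbf 1\{\xi^\circ\notin\mathbb A\}\big]\le19\rho.$$

Inserting these bounds, (a), (A.3) and (A.4) into the three types of payoff proves (b). $\square$

The second lemma shows that the learned forecasts do as well on average.

**Lemma 2.** *Condition on a reference sample in $\Omega_0$. With probability at least $1-2/n_e$, for all $q$, $j$ and $u\in\mathcal U_j$,*

$$P\hat g_q^2\le C,\qquad|P[u(\bar\ell_q-\hat g_q)]|\le C\eta_j,$$

*and, if $k\le H$, also $\frac1n\sum_tP\|\xi_t\|_n^2\le Ck$.*

*Proof.* A bias payoff has the form $1+x+y$, where $x$ is its linear term and $y\ge x^2/2$ is its quadratic term. So all payoffs are at least $1/2$.

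The minimizing property in (6) gives, pointwise,

$$\sum_iK_{t,i}\le\sum_iK_{t-1,i}\frac{F_i(O_t,\xi^*(V_t))}{1+C_0r_i^2}.$$

The unit $O_t$ is independent of the reference sample and of the earlier units. Lemma 1(b) and (A.2) therefore give $\mathbb E\sum_iK_{n,i}\le1$.

Given the reference sample, the map $\xi_t$ depends only on $O_1,\dots,O_{t-1}$. Put

$$m_{t,i}=1-P\Big[\frac1{F_i(O,\xi_t(V))}\Big],\qquad K'_i=K_{0,i}\prod_{t=1}^n\frac{e^{m_{t,i}}}{F_i(O_t,\xi_t(V_t))}.$$

Each factor has conditional mean $e^{m_{t,i}}(1-m_{t,i})\le1$, so $\mathbb E\sum_iK'_i\le1$. With probability at least $1-2/n_e$, both $\sum_iK_{n,i}$ and $\sum_iK'_i$ are at most $n_e$. On that event, for every $i$,

$$K_{0,i}^2\,(1+C_0r_i^2)^{-n}\exp\Big(\sum_tm_{t,i}\Big)=K_{n,i}K'_i\le n_e^2.$$

Taking logarithms and using (A.1) gives

$$\frac1n\sum_tm_{t,i}\le(24+C_0)\,r_i^2.\tag{A.5}$$

A variance or norm payoff is $1+y$ with $y\in[0,1]$, and $1-1/(1+y)\ge y/2$. So (A.5) gives the norm bound and

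$$\frac1n\sum_tP[g_q(\xi_t)^2]\le C.\tag{A.6}$$

Jensen's inequality then bounds $P\hat g_q^2$.

For a bias payoff, $(1+x+y)(1-x+y)\ge1$, so $1-1/(1+x+y)\ge x-y$. Hence (A.5) gives

$$\eta_jP[u(\bar\ell_q-\hat g_q)]\le C\eta_j^2+\eta_j^2\Big(P\bar\ell_q^2+\frac1n\sum_tP[g_q(\xi_t)^2]\Big).$$

Apply Lemma 1(a) and (A.6), and then repeat with $-u$. $\square$

*Proof of the theorem.* Constants may now depend on $\kappa$. Condition on observational data for which both lemmas apply. The excluded event has probability at most $C/n_e\le C\rho^2$.

*Bias.* Take $u\in\mathcal W$. Let $u_j\in\mathcal W_j$ be within $\kappa2^{-j}$ of $u$, and put $u_{-1}=0$. Then

$$w=(w-u)+(u-u_J)+\sum_{j=0}^J(u_j-u_{j-1}),\qquad u_j-u_{j-1}\in3\kappa2^{-j}\,\mathcal U_j.$$

Use $\|\bar\ell_q-\hat g_q\|\le C$ for the first two terms and Lemma 2 for the rest. This gives

$$|P[w\bar\ell_q]-P_e\hat g_q|\le C\Big(\|w-u\|+2^{-J}+\sum_j2^{-j}\eta_j\Big)\le C\big(\|w-u\|+\mathcal D+\rho\big).$$

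Taking the infimum over $u$ bounds the squared bias by $C\mathcal R$, uniformly in $q$.

*Experimental error when $k\le H$.* Let $\varsigma_1,\dots,\varsigma_{n_e}$ be independent uniform signs. Symmetrization costs a factor 4 in the second moment of the maximum. By the contraction principle [25, Theorem 4.12], removing a 1-Lipschitz map that fixes zero, here the clipping, costs another factor 4. Thus, for each $t$,

$$\mathbb E\max_q|(\hat P_e-P_e)g_q(\xi_t)|^2\le16\,\mathbb E\max_q\Big\langle\frac1{n_e}\sum_i\varsigma_i\xi_t(V_i^e),\bar b_q\Big\rangle_n^2\le\frac{16\kappa}{n_e}P\|\xi_t\|_n^2.$$

The last step uses $\|\bar b_q\|_n\le1$ and $w\le\kappa$. Averaging over $t$, convexity and Lemma 2 give $\mathbb E\max_q|(\hat P_e-P_e)\hat g_q|^2\le Ck/n_e$.

*Experimental error when $k>H$.* Here $|\hat g_q|\le1/\rho$, $P_e\hat g_q^2\le C$ and $H/n_e\le\rho^2$. Bernstein's inequality, a union bound and integration of the tail give

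$$\mathbb E\max_q|(\hat P_e-P_e)\hat g_q|^2\le C\Big(\frac H{n_e}+\frac{H^2}{n_e^2\rho^2}\Big)\le C\rho^2.\qquad\square$$

### A.3 Proof of Theorem 2

For any probability measure $\nu\le\tau P_{e,Z}$, we have $\int(f-\mu)^2d\nu\le\tau\|f-\mu\|_e^2$. Hence

$$\mathcal E(f)\le\tau\|f-\mu\|_e^2+\mathrm{IPM}^\tau.$$

It remains to bound $\|f-\mu\|_e^2$, which is at most 4. If $\rho>1$, take $\Delta=4$ and all claims follow. So assume $\rho\le1$.

Let $f^*$ minimize $\|\cdot-\mu\|_e$ over $\mathcal F$, and take $q=(f,f^*)$. By (2) and the definitions of $I$ and $\delta_*$,

$$\|f-\mu\|_e^2-\|f^*-\mu\|_e^2\le\hat{\mathcal L}_\omega(f)-\min_{\mathcal F}\hat{\mathcal L}_\omega+\sigma_q\big(I(\omega)+\delta_*\big).$$

On $\Omega_0$, Lemma 1(a) and $\mathbb E_P[w\mid Z]\ge1/\kappa$ give $\sigma_q\le C(\rho+\|f-\mu\|_e+\|f^*-\mu\|_e)$. The last term of the display is therefore at most

$$\tfrac12\|f-\mu\|_e^2+\tfrac12\|f^*-\mu\|_e^2+C\big(I(\omega)^2+\delta_*^2+\rho^2\big).$$

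Rearrange and take $C\ge4$. Since $\|f-\mu\|_e^2\le4$, both $I(\omega)^2$ and $\delta_*^2$ may then be capped at 1. This proves (8) with

$$\Delta=C\big(\min(1,\delta_*^2)+\rho^2\big)+4\cdot\mathbf 1_{\Omega_0^c},$$

and Theorem 1 gives $\mathbb E\Delta\le C\mathcal R$.

To bound the imbalance, let $\bar w=n_o^{-1}\sum_iw(V_i)$. By Chebyshev's inequality, $\bar w\ge1/2$ except with probability $4\kappa/n_o$. On that event, put $\omega_i^*=w(V_i)/(n_o\bar w)$. Then

$$\sum_i\omega_i^*\ell_q(O_i)-P[w\ell_q]=\frac1{n_o\bar w}\sum_iw(V_i)\big(\ell_q(O_i)-P[w\ell_q]\big).$$

The summands are centered, are bounded by $16\kappa$, and have variance at most $Cs_q^2$. By Bernstein's inequality with $y=3n_o\rho^2$, the display is at most $C\rho s_q$ in absolute value for all $q$, except with probability $2/n_e$. Intersecting with $\Omega_0$ gives

$$I(\hat\omega)\le I(\omega^*)+\rho\le\delta_*+C\rho$$

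with probability at least $1-C\rho^2$. Theorem 1 now gives $\mathbb E\min(1,I(\hat\omega)^2)\le C\mathcal R$. Taking $\omega=\hat\omega$ and $f=\hat f$ in (8) proves (9), after enlarging $C$. $\square$

### A.4 Proof of Theorem 3

**Upper bound.** A ball $C^\beta(L)$ on $[0,1]^m$ has a sup-norm $\epsilon$-net of logarithmic size at most $C\epsilon^{-m/\beta}$ [26, Theorem 2.7.1]. Let $\mathcal F$ be such a net for $C^\gamma(L)$, clipped to $[-1,1]$. Its approximation error is at most $\epsilon^2$, and $H\le C\epsilon^{-d/\gamma}$. We apply (9) with $\tau=\kappa$, so the IPM term vanishes.

If $\alpha\le\gamma$, take $\mathcal W=C^\alpha(L)$, $k=\infty$ and $\epsilon^2=T_2$. Then $\epsilon^2+\rho^2\le CT_2$.

If $\alpha>\gamma$, take $\epsilon^2=T_1$ and partition $[0,1]^d$ into cubes of side $\delta\asymp n_e^{-1/(2\alpha+d)}$. Let $\Pi$ interpolate in $z$ on each cube by tensor polynomials of degree $\lceil\alpha\rceil$ at equally spaced nodes. This operator is linear, is bounded in sup norm uniformly in $\delta$, and reproduces Taylor polynomials. Hence $\|\Pi u-u\|_\infty\le C\delta^\alpha$ on $C^\alpha(L)$. Take $\mathcal W=\Pi C^\alpha(L)$. Proposition 1 allows $k=C\delta^{-d}$, so

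$$\epsilon^2+\rho^2+\inf_{u\in\mathcal W}\|u-w\|^2\le C\big(T_1+\delta^{-d}/n_e+\delta^{2\alpha}\big)\le C(T_1+T_2).$$

In both cases, enlarge $\kappa$ if necessary so that it bounds $\mathcal W$. We have $\log N_j\le C2^{jD/\alpha}$. Choose $2^J\asymp n_o^{\alpha/D}$. If $2\alpha<D$, summing the geometric series gives $\mathcal D^2\le CT_3$. Otherwise $\mathcal D^2\le C(\log n_o)^2/n_o\le CT_1$.

**Causal realization of the lower-bound families.** In every construction below and in Appendix A.5:

- $Y\in\{-1,1\}$, with conditional mean $h(V)$ under $P$;
- $1/2\le w\le3/2$ and $\mathbb E_P[w\mid Z]=1$;
- $X$ and $A$ are independent, and $\mathbb E\cos(2\pi(A-a))=0$ for all $a$.

In particular, $Q=P_Z=P_{e,Z}$. Such laws arise from a model satisfying Assumption 1, as follows.

Let $\mathsf K_o$ and $\mathsf K_e=w\mathsf K_o$ be the conditional laws of $S$ in the two sources, evaluated at $(X,a)$. In the experiment, draw $S(a)$ from $\mathsf K_e$ independently of $A$. In the observational group, set $U=A$ and draw $S(a)$ from

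$$\mathsf K_e+\cos(2\pi(U-a))\,(\mathsf K_o-\mathsf K_e).$$

This is a probability measure because $w\ge1/2$. It equals $\mathsf K_o$ at $a=U$ and averages to $\mathsf K_e$ over $U$. In both groups, draw $Y(a)$ with mean $h(X,a,S(a))$. Realize these draws with two independent uniform variables shared across $a$. Then A1–A6 hold, and (1) computes $\mu$.

**The terms $T_1$ and $T_2$.** Let $V$ be uniform under $P$. Partition $[0,1]^d$ into cubes of side $b$, and let $\chi_l$ be a fixed smooth bump rescaled to cube $l$. For signs $\theta_l$ and a small constant $c$, put $\psi=cb^\beta\sum_l\theta_l\chi_l$. We use two families.

- Take $w=1$ and $h=\psi(z)$, so that $\mu=\psi$. Here $(\beta,N)=(\gamma,n_o)$.
- Take $h=\cos(2\pi s_1)$ and $w=1+\psi(z)\cos(2\pi s_1)$, so that $\mu=\psi/2$. Here $(\beta,N)=(\bar\alpha,n_e)$.

Both families lie in $\mathcal P$. Flipping one sign changes $\mu$ by order $b^{2\beta+d}$ in squared norm. It changes the law of the data by at most $Cc^2Nb^{2\beta+d}$ in Kullback–Leibler divergence, even if the experiment records $Y$. With $b\asymp N^{-1/(2\beta+d)}$, Assouad's lemma [27, Theorem 2.12] gives the lower bounds $cT_1$ and $cT_2$. The first family with $N=n_e$ also gives the first row of the table in Section 6.2.

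**The term $T_3$.** We may assume $2\alpha<D$, since otherwise $T_3\le T_1$. Let $m=\lceil\log_2(4n_o)\rceil$, and let $M$ be the smallest multiple of $4m$ with $M^D\ge8mn_o$. Then $M\le C(mn_o)^{1/D}$.

Divide $[0,1]^D$ into $M^D$ cubic cells. The *core* of a cell is the concentric cube with half its side. Group the cells into blocks of $4m$ cells with a common $z$-projection. The number of blocks is $B=M^D/(4m)\ge N:=n_o+n_e$.

Fix $\theta\in\{-1,1\}$, and put $\beta_j=1+m^{-2}-\cos(\pi j/m)$. Consider the $4m$ triples

$$(t_1,t_2,t_3)=\big(\beta_j,\ \varsigma m^{-2},\ \theta\varsigma(-1)^jm^{-2}\big),\qquad0\le j<2m,\quad\varsigma=\pm1.$$

They satisfy $|t_2|,|t_3|\le t_1$, $\sum t_2=\sum t_3=0$, and $\Lambda:=\sum t_1=4m(1+m^{-2})$.

Assign the triples to the cells of each block by a uniform permutation, independently across blocks. Give each core the mass $t_1/(B\Lambda)$, spread uniformly. On that core, set

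$$h=t_2/t_1,\qquad w=1+\epsilon\,t_3/t_1,\qquad\text{where }\epsilon=cM^{-\alpha}.$$

Smooth bumps equal to one on the cores extend $w$ to a member of $C^\alpha(L)$. The variable $Z$ is uniform on a product of equally spaced intervals. Also $P(ds\mid Z)\le2\lambda(ds)$, where $\lambda$ is uniform on the $s$-projections of the cores. By (1), the curve is a constant that does not depend on the permutations:

$$\mu=\frac1\Lambda\sum\Big(t_2+\epsilon\frac{t_2t_3}{t_1}\Big)=\frac{2\theta\epsilon}{\Lambda m^4}\sum_{j=0}^{2m-1}\frac{(-1)^j}{\beta_j}.$$

Thus every such law lies in $\mathcal P$. Combine the terms $j$ and $2m-j$. The terms after $j=0$ then alternate in sign and decrease in size. Since $\beta_0=m^{-2}$ and $\beta_1\ge3m^{-2}$, the last sum is at least $1/\beta_0-2/\beta_1\ge m^2/3$. Therefore $\theta\mu\ge\epsilon/(12m^3)$.

We now show that the data cannot determine $\theta$. Every unit of either sample falls in a uniformly random block, whatever the permutations. Given its block, an observational unit falls in a specified cell with $Y=\pm1$ with probability $(t_1\pm t_2)/(2\Lambda)$. An experimental unit falls in that cell with probability $(t_1+\epsilon t_3)/\Lambda$. Positions within cores are uniform.

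Suppose that a block receives at most $m$ units. Its likelihood is then a polynomial of degree at most $m$ in the triples of its cells. Average over permutations and apply inclusion–exclusion over coinciding indices. The result is a polynomial, with coefficients free of $\theta$, in the power sums

$$\sum t_1^{i_1}t_2^{i_2}t_3^{i_3},\qquad i_1+i_2+i_3\le m.$$

For even $i_3$, such a sum does not involve $\theta$. For odd $i_3$, we have $i_1<m$, and the sum is a multiple of $\sum_j(-1)^j\beta_j^{i_1}$. This vanishes, because on $\mathbb Z_{2m}$ the sequence $\beta_j^{i_1}$ has only frequencies of absolute value below $m$, while $(-1)^j$ has frequency $m$.

The two mixture laws of the data therefore agree unless some block receives more than $m$ units. That event has probability at most

$$B\binom N{m+1}B^{-m-1}\le\frac N{(m+1)!}\le\frac12.$$

So every test of $\theta$ has average error at least $1/4$. Applying this to the sign of $\int\hat\mu\,dQ$ shows that the minimax error is at least $c\,\epsilon^2m^{-6}\ge c\,T_3(\log n_o)^{-7}$. $\square$

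### A.5 Proof of Theorem 4

Put $\epsilon=(n_on_e)^{-1/(2+d/\gamma+D/\alpha)}$, $b=1/\lceil\epsilon^{-1/\gamma}\rceil$ and $\delta=1/\lceil\epsilon^{-1/\alpha}\rceil$. Then $b\le\delta$ and

$$n_on_e\,b^d\delta^D\epsilon^2\le1.\tag{A.7}$$

Let $V$ be uniform under $P$. Fix a smooth function $\varphi$ supported in $(0,1)^D$, with $|\varphi|\le1$ and $\int\varphi(z,s)\,ds=0$ for all $z$. Choose it so that $\int\varphi(z,s)^2ds\ge c$ on a set of $z$ of measure at least $3/4$. Let $\varphi_r$ be its copies on the grid of side $\delta$, and put $\zeta_\varsigma=\sum_r\varsigma_r\varphi_r$. For signs $\varsigma_r$, the function $\Phi(z)=\int\zeta_\varsigma(z,s)^2ds$ does not depend on $\varsigma$.

Let $\chi_l\in[0,1]$ be copies of a smooth bump on the $z$-grid of side $b$, equal to one on at least $3/4$ of each cube. For signs $\theta_l$ and a small constant $c_1$, set

$$w=1+c_1\epsilon\,\zeta_\varsigma,\qquad h=\tfrac12\,\zeta_\varsigma\sum_l\theta_l\chi_l,\qquad\text{so that}\qquad\mu=\tfrac12c_1\epsilon\,\Phi\sum_l\theta_l\chi_l.$$

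Since $b\le\delta$, these laws lie in $\mathcal P$ when $c_1$ is small enough.

Draw all signs independently and uniformly. Fix $z$ in cube $l$, and let $\mathsf r(z)=\mathbb E(\hat\mu(z)-\mu(z))^2$, which we may assume finite. Given the signs and all values of $V$, the $Y_i$ are independent with variance at least $3/4$. Hence

$$\mathbb E\sum_i\Lambda_i(z)^2\le\tfrac43\,\mathsf r(z).\tag{A.8}$$

Let $\hat\varsigma_r$ be the posterior mean of $\varsigma_r$ given the experiment. By Pinsker's inequality, $\mathbb E\hat\varsigma_r^2$ is at most twice the mutual information between $\varsigma_r$ and the experiment. That information is at most the largest Kullback–Leibler divergence caused by flipping $\varsigma_r$ with the other signs fixed. Hence $\mathbb E\hat\varsigma_r^2\le Cn_e\delta^D\epsilon^2$.

The signs $\theta$ are independent of $\varsigma$ and all values of $V$. The observational values $V_i$ are independent of $\varsigma$ and the experiment. Therefore

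$$\mathbb E[\theta_l\hat\mu(z)]=\tfrac12\,\mathbb E\sum_i\Lambda_i(z)\,\chi_l(Z_i)\,\zeta_{\hat\varsigma}(V_i).$$

By Cauchy–Schwarz, (A.8) and (A.7), this is at most

$$C\big(\mathsf r(z)\cdot n_ob^d\cdot n_e\delta^D\epsilon^2\big)^{1/2}\le C\sqrt{\mathsf r(z)}.$$

On the other hand, it differs from $\mathbb E[\theta_l\mu(z)]=\frac12c_1\epsilon\,\Phi(z)\chi_l(z)$ by at most $\sqrt{\mathsf r(z)}$. Thus $\mathsf r(z)\ge c\,\epsilon^2$ on a set of measure at least $1/2$. Integrating over $z$ finishes the proof. $\square$

## References

[1] Z. Yang, W. Chen, R. Cai, Y. Yan, Z. Hao, Z. Yu, Z. Zou, J. Xu, P. Zhen and J. Guo. Long-term causal inference with continuous treatment: Generalization bound via optimal transport weights. arXiv:2406.19195.

[2] S. Athey, R. Chetty and G. Imbens. Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.

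[3] J. Chen and D. M. Ritzwoller. Semiparametric estimation of long-term treatment effects. arXiv:2107.14405.

[4] R. Singh and H. Zhou. Kernel methods for long term dose response curves. arXiv:2201.05139.

[5] W. Chen, R. Cai, J. Wan, Z. Yang and J. M. Hernández-Lobato. Nonparametric heterogeneous long-term causal effect estimation via data combination. arXiv:2502.18960.

[6] H. Ma, D. Frauen, V. Melnychuk and S. Feuerriegel. Orthogonal learner for estimating heterogeneous long-term treatment effects. arXiv:2604.00915.

[7] N. Kallus, A. M. Puli and U. Shalit. Removing hidden confounding by experimental grounding. NeurIPS, 2018.

[8] E. Gao et al. Observationally informed adaptive causal experimental design. arXiv:2603.03785.

[9] U. Shalit, F. Johansson and D. Sontag. Estimating individual treatment effect: Generalization bounds and algorithms. ICML, 2017.

[10] A. Bellot, A. Dhir and G. Prando. Generalization bounds and algorithms for estimating conditional average treatment effect of dosage. Preprint, 2022.

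[11] Y. Wu, E. Winston, D. Kaushik and Z. Lipton. Domain adaptation with asymmetrically-relaxed distribution alignment. ICML, 2019.

[12] E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 2024.

[13] S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

[14] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

[15] Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. Preprint, 2024.

[16] E. Dunipace. Optimal transport weights for causal inference. Preprint, 2021.

[17] Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

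[18] R.-R. Liu and Z.-C. Guo. Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.

[19] M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 2022.

[20] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.

[21] V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. ITCS, 2022.

[22] J. C. Perdomo and B. Recht. In defense of defensive forecasting. arXiv:2506.11848.

[23] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 2012.

[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[25] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

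[26] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[27] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
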